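# How Much Memory Do Super-Samples Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strongly a sampler must depend on its distant past in order to beat the Monte Carlo rate. Let $\rho$ be the maximal correlation between its past and its remote future. For every characteristic kernel and every target with infinite support, the error in the Hilbert space cannot decay with an exponent larger than $\frac12+\frac1\pi\arcsin\rho$. We construct stationary samplers showing that this exponent is sharp for every $\rho$, already for the Gaussian kernel and a mixture of Gaussians in the plane. In particular, the rate $\mathcal O(1/T)$ requires maximal correlation one across every time gap.

## 1 INTRODUCTION

Kernel herding [Chen et al., 2010] was introduced as a process with infinite memory. Each sample is placed with regard to all earlier ones, and the resulting negative auto-correlations were given as the reason for an error of $\mathcal O(1/T)$. The same paper proposes building such correlations into MCMC. Its interior-point hypothesis is now known to fail for infinite-dimensional Mercer kernels on compact spaces [Bach et al., 2012], and the fast rate can fail too [Grünewälder, 2022]. Dependence on the history nevertheless underlies later methods, such as kernel thinning [Dwivedi and Mackey, 2021] and self-repellent chains [Doshi et al., 2023, Hu et al., 2026]. We ask whether some better algorithm could produce super-samples and still forget its past.

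The main result is an exact exchange rate between memory and accuracy. Among samplers whose past and remote future have maximal correlation at most $\rho$, the best exponent in an error bound $\mathcal O(T^{-\gamma})$ is

$$\gamma^*(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.\tag{1}$$

No characteristic kernel and no target with infinite support allow a larger exponent. The Gaussian kernel in one or two dimensions allows every smaller one, for all targets with finite moments. Formula (1) connects iid sampling, at $\rho=0$, to the super-sample rate, at $\rho=1$. For example, sustaining the rate $T^{-0.75}$ seen in the logistic regression experiment of Chen et al. [2010] requires $\rho\ge1/\sqrt2$.

The closest earlier work concerns a single real time series. If its maximal correlations tend to zero, the variance of its partial sums is bounded or linear up to a slowly varying factor [Ibragimov, 1975]. Helson and Szegő [1960] and Helson and Sarason [1967] describe the spectra for which past and future are at a positive angle, and the arcsine in (1) comes from their theory. These results give neither half of (1). A single integrand can have error $\mathcal O(1/T)$ with finite memory, as antithetic sampling shows, so the lower bound must use the richness of the kernel. Gaussian sequences do not give the upper bound, because nonlinear functions such as the square destroy their negative correlations. Most of our work goes into a sampler that keeps these correlations for all functions in the Hilbert space at once.

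## 2 MEMORY AND CONVERGENCE

### 2.1 Samplers and Their Memory

Let $\mathcal X$ be a separable metric space and $p$ a distribution with infinite support. Let $k$ be a bounded continuous kernel with Hilbert space $\mathcal H$, feature map $\phi$ and mean $\mu_p=\mathbb E_p[\phi]$. We assume that $k$ is characteristic, meaning that distinct distributions have distinct means.

We use two consequences. First, there are sets of arbitrarily small positive probability. Second, $\mathcal H+\mathbb R$ is dense in $L^2(p)$. Indeed, if $g$ is orthogonal to it, then $g^+p$ and $g^-p$ have the same mass and embedding, so $g=0$.

A *sampler* is a random sequence $X_1,X_2,\dots$ in which every $X_t$ has law $p$. It need not be stationary or Markov. Its error is

$$\mathcal E_T^2:=\mathbb E\Big\|\mu_p-\frac1T\sum_{t=1}^T\phi(X_t)\Big\|_{\mathcal H}^2 .$$

The maximal correlation of two random objects $U,V$ is the supremum of $\operatorname{corr}(F(U),G(V))$ over square integrable $F,G$. We measure memory by the usual mixing coefficient

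$$\rho(m):=\sup_t\ \operatorname{maxcorr}\big((X_s)_{s\le t},\,(X_s)_{s\ge t+m}\big),\qquad \rho_\infty:=\lim_{m\to\infty}\rho(m).$$

Throughout, we fix

$$0<a<1,\qquad \theta:=\pi a/2,\qquad r:=\sin\theta .$$

### 2.2 The Lower Bound

**Proposition 1** *For every $m$ there are $c>0$ and $T_0$, depending only on $k,p,m,a$, such that every sampler with $\rho(m)\le r$ satisfies*

$$\mathcal E_T\ge c\,T^{-(1+a)/2}\qquad\text{for all }T\ge T_0 .$$

We first need a lemma, whose proof is the argument of Helson and Sarason [1967] with the constants retained. Integrals over the unit circle use normalized arc length, and $H^s$ denotes the Hardy space. Write $\|g\|_W^2=\int|g|^2W$ and $D_n(z)=1+z+\dots+z^{n-1}$.

**Lemma 2** *There is $K=K(m,a)$ with the following property. Let $W\ge0$ satisfy $\int W=1$ and*

$$\Big|\int z^mg_1g_2W\Big|\le r\|g_1\|_W\|g_2\|_W\tag{2}$$

*for all polynomials $g_1,g_2$. If $\|D_n\|_W\ge K$, then $\|D_T\|_W^2\ge T^{1-a}/(64n^2)$ for all $T\ge nm2^{m+1}$.*

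**Proof** A polynomial $g$ without zeros on the circle factors as $g_1g_2$, with $g_i$ analytic on the closed disc and $|g_i|^2=|g|$ on the circle. By approximation, (2) gives $|\int z^mgW|\le r\int|g|W$ for every polynomial $g$. The Hahn–Banach theorem provides $\psi$ with $|\psi|\le r$ and $\int z^mg(1-\psi)W=0$ for all such $g$. Thus

$$h:=z^{m-1}(1-\psi)W\in H^1 .$$

We have $|\arg(1-\psi)|\le\theta$. Let $F$ be the zero-free analytic function with $|F(0)|=1$ whose argument is the Poisson integral of $\arg(1-\psi)$. Since $|F^{\pm1}|\le\operatorname{Re}F^{\pm1}/\cos\theta$, both $F$ and $1/F$ have $H^1$ norm at most $1/\cos\theta$. The function $F^{-1/a}$ has nonnegative real part, so the Schwarz lemma gives

$$|F(s)|\ge\big((1-s)/2\big)^a,\qquad 0<s<1.\tag{3}$$

Factor $h/F\in H^{1/2}$ as $Bq^2$, with $B$ a Blaschke product and $q\in H^1$. On the circle $z^{1-m}h/F\ge0$, and hence $Bq=z^{m-1}\bar q$. The left side has no negative frequencies, so $q$ is a polynomial of degree less than $m$. Taking absolute values in $h=FBq^2$,

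$$(1-r)W\le|F||q|^2\le2W.\tag{4}$$

Since $\int\log|F|\ge0$, Jensen's inequality and (4) give $\exp\int\log|q|^2\le2$. By Mahler's inequality, the absolute values of the coefficients of $q$ sum to at most $2^{m-1}\exp\int\log|q|\le2^m$. Therefore $q=q(1)+(1-z)q_1$ with $|q_1|\le m2^m$ on the disc. Using (4) again,

$$\|D_n\|_W\le\frac{n|q(1)|+m2^{m+1}}{\sqrt{(1-r)\cos\theta}} .$$

Set $K=(1+m2^{m+1})/\sqrt{(1-r)\cos\theta}$. The hypothesis then forces $|q(1)|\ge1/n$.

Finally take $s=1-1/T$, so that $D_T(s)\ge T/2$ and $|q(s)|\ge1/(2n)$. Every $G\in H^1$ satisfies $\int|G|\ge(1-s)|G(s)|$. For $G=D_T^2q^2F$, (3) and (4) give

$$2\|D_T\|_W^2\ge\frac1T\cdot\frac{T^2}4\cdot\frac1{4n^2}\cdot(2T)^{-a}.\qquad\blacksquare$$

**Proof of Proposition 1** We first choose an integrand that no sampler can balance quickly. Take a set $A$ of probability $\eta\in(0,1/4]$ with $1/(8\eta)\ge(2K+1)^2$, and put $n=\lfloor1/(2\eta)\rfloor$. The number $N$ of visits to $A$ in any $n$ steps is an integer with mean $n\eta\in[1/4,1/2]$. Hence

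$$\operatorname{Var}N\ge n\eta(1-n\eta)\ge1/8 .$$

Choose $f\in\mathcal H$ of variance one such that $f-\mathbb E_pf$ is within $1/n$, in $L^2(p)$, of the standardized indicator of $A$. Put $Y_t=f(X_t)-\mathbb E_pf$. For any sampler, every sum of $n$ consecutive $Y_t$ has $L^2$ norm at least $2K$.

Fix $T\ge nm2^{m+1}$, reset $Y_t=0$ outside $[1,T]$, and define $W(z)=T^{-1}\mathbb E|\sum_tY_tz^{-t}|^2$. For a trigonometric polynomial $g=\sum g_jz^j$, write $Y_s(g)=\sum_jg_jY_{s+j}$. Parseval's identity reads

$$\int g\,\overline{g'}\,W=\frac1T\sum_{s\in\mathbb Z}\mathbb E\big[Y_s(g)\overline{Y_s(g')}\big].\tag{5}$$

It gives $\int W=1$ and $\|D_n\|_W\ge K$. For $g=z^mg_1$ and $g'=\bar g_2$, the two variables in each term of (5) are separated by at least $m$ steps. The bound $\rho(m)\le r$ extends to complex variables, so Cauchy–Schwarz gives (2). By Lemma 2, $\|D_T\|_W^2\ge T^{1-a}/(64n^2)$.

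Let $S_t=Y_1+\dots+Y_t$. For $t\le T$, the sum $S_T$ consists of $S_t$, fewer than $m$ further terms, and a remainder whose correlation with $S_t$ is at most $r$ in absolute value. Hence $\|S_t\|_2\le(\|S_T\|_2+m)/\cos\theta$. For $g=g'=D_T$, the sum (5) has at most $2T-1$ nonzero terms, each of the form $\|S_t\|_2^2$ or $\|S_T-S_t\|_2^2$. Consequently

$$\frac{T^{1-a}}{64n^2}\le\frac{8(\|S_T\|_2+m)^2}{\cos^2\theta}.$$

The claim follows from $\|S_T\|_2\le T\|f\|_{\mathcal H}\,\mathcal E_T$. ■

The proof uses only correlations between linear combinations of the values of one function $f\in\mathcal H$. The memory it detects is therefore visible in ordinary auto-correlations.

The result also covers deterministic sequences, once they are observed from a random starting time.

**Corollary 3** *Let $\mathcal X$ be compact and $1/2<\gamma\le1$. Suppose that a sequence satisfies $\|\sum_{t=s+1}^{s+T}(\phi(x_t)-\mu_p)\|\le CT^{1-\gamma}$ for all $s,T$. Choose $s$ uniformly from $\{1,\dots,N\}$. Every weak limit point of $(x_{s+t})_{t\ge1}$ as $N\to\infty$ is a sampler with $\rho(m)\ge\sin(\pi(\gamma-\frac12))$ for all $m$.*

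Indeed, each marginal of the limit has embedding $\mu_p$, and the error bound passes to the limit. For herding the sum above equals $\mathbf w_s-\mathbf w_{s+T}$. Bounded herding weights thus imply $\rho(m)=1$ for every $m$.

An ergodic Markov chain can have $\rho(m)=1$ merely because of rare slow excursions. These do not help. A stationary sampler is *strongly mixing* if $\alpha(m)\to0$, where $\alpha(m)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past and future events $m$ steps apart. This includes every function of a stationary aperiodic Harris chain, whatever auxiliary variables it carries. The next proof combines the small-set idea above with standard blocking; compare Bradley [1994].

**Proposition 4** *No stationary, strongly mixing sampler has $\mathcal E_T=\mathcal O(T^{-\gamma})$ with $\gamma>1/2$.*

**Proof** We may assume $\gamma\le1$. Choose an integer $j$ such that $b=4j^2$ satisfies $j^2>b^{2-2\gamma}$. Choose $m$ with $16b\,\alpha(m)\le0.1$, and a set $A$ of probability $\eta>0$ with $2\pi bm\eta\le0.1$.

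Let $N_n$ count the visits to $A$ up to time $n$. By ergodicity, $\mathbb P(N_n=0)$ decreases to zero, in steps of at most $\eta$. For some $n$ it lies in $[0.4,0.5]$, and then $\sum_i\mathbb P(N_n=i)^2\le0.6$. By Parseval, $|\mathbb Ee^{i\lambda N_n}|<0.8$ for some $|\lambda|\le\pi$. Take $f\in\mathcal H+\mathbb R$ so close to $1_A$ that $\mathbb E_p|f|\le2\eta$ and $\varphi_n(\lambda)\le0.8$, where

$$\varphi_n(\lambda):=|\mathbb Ee^{i\lambda S_n}|,\qquad S_n:=\textstyle\sum_{t\le n}f(X_t).$$

The inequality $1-\cos jx\le j^2(1-\cos x)$ gives $\varphi_n(\lambda/j)^2\le1-0.36/j^2$, so $\varphi_n(\lambda/j)^b<0.5$. Split $b(n+m)$ steps into $b$ blocks of length $n$ and $b$ gaps of length $m$. Dropping the gaps changes the characteristic function at $\lambda/j$ by at most $0.1$. By the Volkonskii–Rozanov inequality, treating the blocks as independent changes it by at most $16b\,\alpha(m)$. Hence $\varphi_{b(n+m)}(\lambda/j)\le0.8$.

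Iteration yields times $n_l=\mathcal O(b^l)$ with $\varphi_{n_l}(\lambda/j^l)\le0.8$. Since $1-\varphi_n(x)^2\le x^2\operatorname{Var}S_n$, we get $\operatorname{Var}S_{n_l}\ge0.36\,j^{2l}/\pi^2$. This contradicts $\operatorname{Var}S_T=\mathcal O(T^{2-2\gamma})$. ■

## 3 A MATCHING SAMPLER

We now show that the exponent in Proposition 1 is sharp. The construction controls all nonlinear functions of the past and future, and needs no gap between them.

**Proposition 5** *Let $\mathcal X=\mathbb R^d$, let $\phi$ be bounded and Lipschitz, and let $p$ have finite moments of all orders. If $a<\min(1,2/d)$ and $r'>r$, there is a stationary sampler with $\rho(1)\le r'$ and $\mathcal E_T=\mathcal O(T^{-(1+a)/2})$.*

**Corollary 6** *Take a Gaussian kernel on $\mathbb R$ or $\mathbb R^2$, and a target with infinite support and finite moments of all orders. For every $\rho\in[0,1]$, the supremum of the exponents $\gamma$ achieved by samplers with $\rho_\infty\le\rho$ is given by (1).*

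The corollary combines Propositions 1 and 5 with two facts about the endpoints. At $\rho=0$, iid sampling attains $1/2$. At $\rho=1$, no exponent exceeds $1$, because each summand $\phi(X_t)-\mu_p$ has the same positive $L^2$ norm.

To prove Proposition 5, we reduce it to a statement about signs.

**Lemma 7** *For every $r'>r$ there is a stationary sequence $(\varepsilon_t)_{t\in\mathbb Z}$ in $\{-1,1\}$, equal in law to its negative, such that*

$$\operatorname{maxcorr}\big((\varepsilon_t)_{t\le0},(\varepsilon_t)_{t\ge1}\big)\le r',\qquad\mathbb E(\varepsilon_1+\dots+\varepsilon_T)^2\le CT^{1-a}\quad(T\ge1).$$

### 3.1 From Signs to Samples

We route samples through a tree, as in rotor walks [Holroyd and Propp, 2010], and compute the variance in the Haar basis, as for scrambled nets [Owen, 1997].

**Proof of Proposition 5** Place an independent copy $\varepsilon^\nu$ of the sequence of Lemma 7 at each node $\nu$ of the infinite binary tree. Particles $1,2,\dots$ descend from the root in turn. At $\nu$, a particle reads the first unread sign among $\varepsilon^\nu_1,\varepsilon^\nu_2,\dots$ and moves to the corresponding child. Particles $0,-1,\dots$ do the same with $\varepsilon_0^\nu,\varepsilon_{-1}^\nu,\dots$. The path of particle $t$ is the binary expansion of a number $\omega_t\in[0,1]$, and $\omega_1$ is uniform.

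Advancing time by one step shifts the sequences along the path of particle 1. The node shifted at depth $j$ is determined by the sequences at smaller depths. By induction on $j$, this operation preserves the product law, so $(\omega_t)$ is stationary.

The past of $(\omega_t)$ is a function of the pasts of the $\varepsilon^\nu$, and its future is a function of their futures. For independent pairs $(U_\nu,V_\nu)$, the maximal correlation of $(U_\nu)_\nu$ and $(V_\nu)_\nu$ is the supremum of the individual ones [Csáki and Fischer, 1963]. Hence $X_t=\Psi(\omega_t)$ has $\rho(1)\le r'$ for every measurable $\Psi$.

Suppose that $\Psi$ maps the uniform law to $p$. Expand $\phi\circ\Psi-\mu_p=\sum_\nu\Delta_\nu\chi_\nu$, where $\chi_\nu$ equals $\pm1$ on the two halves of the dyadic interval of $\nu$ and vanishes elsewhere. Then

$$B_\nu:=\sum_{t=1}^T\chi_\nu(\omega_t)=\varepsilon_1^\nu+\dots+\varepsilon^\nu_{N_\nu}.$$

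The number of visits $N_\nu$ depends only on the proper ancestors of $\nu$, and has mean $T2^{-j}$ at depth $|\nu|=j$. If $\nu\ne\nu'$ and $|\nu|\ge|\nu'|$, negating $\varepsilon^\nu$ negates $B_\nu$ and preserves $B_{\nu'}$. So the $B_\nu$ are orthogonal. Lemma 7 and Jensen's inequality give

$$T^2\mathcal E_T^2\le CT^{1-a}\sum_{j\ge0}2^{-j(1-a)}\sum_{|\nu|=j}\|\Delta_\nu\|^2.\tag{6}$$

It remains to choose $\Psi$. For $R=1,2,\dots$, traverse $[-R,R]^d$ by a Hilbert curve in time $(2R)^d$, and join these curves by segments at unit speed. The resulting curve $\Gamma:[0,\infty)\to\mathbb R^d$ is uniformly $1/d$-Hölder on intervals of length one. Its first visit to $x$ occurs at a time $\sigma(x)=\mathcal O((1+|x|)^{d+1})$. Let $\sigma^*$ be the quantile function of $\sigma$ under $p$, and set $\Psi=\Gamma\circ\sigma^*$.

The moment assumption gives $\sigma^*(1-2^{-j})=\mathcal O(2^{\eta j})$ for every $\eta>0$. Put $b=\min(1,2/d)$. Except for the last interval at each depth, $\|\Delta_\nu\|^2\le C\ell_\nu^{\,b}$, where $\ell_\nu$ is the increment of $\sigma^*$ over the interval of $\nu$. The last coefficient is bounded. By Hölder's inequality,

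$$\sum_{|\nu|=j}\|\Delta_\nu\|^2=\mathcal O(2^{j(1-b+\eta)}).$$

For $\eta<b-a$, the series in (6) converges. ■

### 3.2 Quadratic Energies

The signs will come from two clocks whose waiting times interact through a weak quadratic energy. We prepare two lemmas. For a matrix $Q$ whose indices are divided into blocks $I,J$, let $Q^\flat$ be its block diagonal part. The first lemma is the dual form of a two-block entropy inequality of Ascolani et al. [2024]. We include a proof by their method of triangular maps.

**Lemma 8** *Let $P$ have density proportional to $e^{-\Phi}$ on $(0,\infty)^{I\cup J}$, where $\Phi$ is a quadratic polynomial with positive definite Hessian $Q\succeq(1-r)Q^\flat$. Then for all $F,G\ge0$,*

$$\mathbb E[F(y_I)G(y_J)]\le\|F\|_{1+r}\|G\|_{1+r}.\tag{7}$$

**Proof** By approximation, take $F,G$ smooth, positive and constant outside compact sets. Let $P'=FG\,P/\mathbb E[FG]$. Let $M=\mathrm{id}+\Delta$ be the smooth increasing triangular (Knothe–Rosenblatt) map from $P$ to $P'$. The maps

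$$M^{(1)}=\mathrm{id}+(\Delta_I,r\Delta_J),\qquad M^{(2)}=\mathrm{id}+(r\Delta_I,\Delta_J)$$

are also increasing triangular maps of the orthant into itself. For any such map, the relative entropy of the image of $P$ with respect to $P$ is the expectation of

$$e(M)=\Phi(M(y))-\Phi(y)-\textstyle\sum_i\log\partial_iM_i(y).$$

We claim that $e(M^{(1)})+e(M^{(2)})\le(1+r)e(M)$ pointwise. The terms linear in $\Delta$ agree, and the logarithmic terms obey the inequality by concavity. For the quadratic terms, put $S=\langle\Delta,Q^\flat\Delta\rangle$ and $S'=\langle\Delta,Q\Delta\rangle-S$. We need $(1+r^2)S+2rS'\le(1+r)(S+S')$, which is the hypothesis $S'\ge-rS$.

The images under $M^{(1)}$ and $M^{(2)}$ have the marginals $P'_I$ and $P'_J$ respectively. Therefore

$$\mathrm{KL}(P'_I\|P_I)+\mathrm{KL}(P'_J\|P_J)\le(1+r)\,\mathrm{KL}(P'\|P).$$

Insert this in $\log\mathbb E[FG]=\mathbb E_{P'}\log F+\mathbb E_{P'}\log G-\mathrm{KL}(P'\|P)$. The Gibbs variational principle for each marginal gives (7). ■

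Expanding (7) to second order around $F=G=1$ shows that any pair satisfying it has maximal correlation at most $r$.

For even $N$, divide the cycle $\mathbb Z_N=\{-N/2+1,\dots,N/2\}$ into $I=\{n\le0\}$ and $J=\{n>0\}$. Let $1_n$ be the indicator of $n$ consecutive sites.

**Lemma 9** *Along a sequence of even $N\to\infty$, there are positive definite circulant matrices $A$ with*

$$A_{00}\le2,\qquad\|A^{-1}\|\le C,\qquad A-(1-r)A^\flat\succeq-r\,\mathrm{Id},$$

*and $\limsup_N\langle1_n,A^{-1}1_n\rangle\le Cn^{1-a}$ for every $n$. Here $C$ depends only on $a$.*

**Proof** For $0<\delta<1$, let $\beta(z)=(1-\delta z)^{-a}$ and $s=\operatorname{Re}\beta$. Since $|\arg\beta|\le\theta$,

$$s\ge|\beta|\cos\theta,\qquad|s-\beta\cos^2\theta|\le rs.$$

Consider first the convolution operator $A_{\mathbb Z}$ with symbol $s$. Let $u,v$ be supported on $n\le0$ and $n>0$, with transforms $\hat u=\sum u_nz^n$ and $\hat v=\sum v_nz^n$. Then $\int\beta\hat v\overline{\hat u}=0$, so $|\langle u,A_{\mathbb Z}v\rangle|\le r\int s|\hat u||\hat v|$. This gives $A_{\mathbb Z}\succeq(1-r)A_{\mathbb Z}^\flat$.

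Let $A$ be the circulant matrix with eigenvalues $s(e^{2\pi ij/N})$, and put $B=A-(1-r)A^\flat$. For fixed $\delta$, the entries decay exponentially in the cyclic distance, and $A_{00}\to1$. The arcs $I,J$ meet at two places. Choose $\mathcal O(1/N)$-Lipschitz functions with $\chi_1^2+\chi_2^2=1$, where $\chi_i$ vanishes within $N/8$ of the $i$-th place. The matrix $B-\sum_i\chi_iB\chi_i$ has entries $\frac12B_{jl}\sum_i(\chi_i(j)-\chi_i(l))^2$, so its norm is $\mathcal O_\delta(N^{-2})$. On the arc supporting $\chi_i$, the entries of $B$ differ from those of its counterpart on $\mathbb Z$ by $\mathcal O_\delta(\delta^{N/4})$. Thus $B\succeq-o(1)\,\mathrm{Id}$.

Now let $\delta\to1$, taking $N$ large enough for each $\delta$. The bound $1/s\le|1-\delta z|^a/\cos\theta$ controls $\|A^{-1}\|$. Passing to the limit in Riemann sums, it also gives

$$\limsup_N\langle1_n,A^{-1}1_n\rangle\le\frac1{\cos\theta}\int|D_n|^2|1-z|^a\le Cn^{1-a}.\qquad\blacksquare$$

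### 3.3 Signs from Two Clocks

Recording which of two independent Poisson clocks rings next produces iid signs. We perturb the waiting times so that the clocks keep better time over long periods. The difficulty is that the waiting time in progress belongs to both the past and the future. For an exponential law, its two parts are independent. We show that (7) makes the correlation bound stable when the law is only nearly exponential.

**Proof of Lemma 7**

*Step 1: waiting times.* Take $A$ from Lemma 9 and a small $\kappa\in(0,1)$. In Steps 1–3, constants and limits are uniform in $N$, and $C$ does not depend on $\kappa$. Let $P_N$ have density proportional to $e^{-\Phi}$ on $(0,\infty)^{\mathbb Z_N}$, where

$$\Phi(y)=\sum_ny_n+\frac\kappa2|y|^2+\frac{\kappa^2}2\langle y-\tau\mathbf 1,A(y-\tau\mathbf 1)\rangle .$$

We choose $\tau\in(0,1)$ with $\mathbb Ey_0=\tau$. This is possible by continuity. At $\tau=0$ the mean is positive. At $\tau=1$ it is less than one, because integration by parts and cyclic symmetry give

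$$1=\mathbb E[y_0\partial_0\Phi]=\mathbb Ey_0+\kappa\,\mathbb Ey_0^2+\frac{\kappa^2}N\,\mathbb E\langle y,A(y-\mathbf 1)\rangle,$$

and by Jensen's inequality the last term is nonnegative if $\mathbb Ey_0\ge1$.

The Hessian $Q=\kappa\,\mathrm{Id}+\kappa^2A$ satisfies the hypothesis of Lemma 8. Restricting a Gaussian to a convex set does not increase its covariance matrix [Brascamp and Lieb, 1976]. Applied to all exponential tilts, this gives

$$\mathbb Ee^{\langle\ell,\,y-\tau\mathbf 1\rangle}\le e^{\langle\ell,Q^{-1}\ell\rangle/2},\qquad Q^{-1}\preceq\kappa^{-2}A^{-1}.\tag{8}$$

Put $\kappa'=\kappa+\kappa^2A_{00}\le3\kappa$. Let $g$ be the probability density proportional to $e^{-x-\kappa'x^2/2}$ on $(0,\infty)$. Its mean is at most one, and $g(x)\le2e^{-x-\kappa x^2/2}$ for small $\kappa$. Given the other coordinates, $y_0$ has density $g(x)e^{-\zeta x}/Z(\zeta)$, where

$$\zeta=\kappa^2\big[(A(y-\tau\mathbf 1))_0-A_{00}y_0\big].$$

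The variable $\zeta$ does not involve $y_0$, and its mean is $-\kappa^2A_{00}\tau$. By (8), it is sub-Gaussian with variance parameter at most $\kappa^2A_{00}^2(A^{-1})_{00}$. Hence

$$\mathbb Ee^{\zeta^2/(C\kappa^2)}\le2,\qquad-|\zeta|\le\log Z(\zeta)\le|\zeta|+\frac{\zeta^2}{2\kappa}.\tag{9}$$

The bounds on $Z$ are Jensen's inequality and the analogue of (8) for $g$. It follows that $P_N(y_0\le\eta)\le C\eta$ for $\eta\le1$.

*Step 2: past and future.* Define a probability law $\Pi_N$ for $(y^+,y^-,\xi)$ by

$$\frac1{2\tau}\,1\{-y_0^-<\xi<y_0^+\}\,P_N(dy^+)\,P_N(dy^-)\,d\xi.\tag{10}$$

The elapsed parts of the current waiting times are $u^\pm=\max(\pm\xi,0)$, and the remaining parts are $v^\pm=y_0^\pm-u^\pm$. Put

$$U=\big(\xi,(y_n^\pm)_{n<0}\big),\qquad V=\big(v^\pm,(y_n^\pm)_{n>0}\big).$$

We compare $\Pi_N$ with a reference law $\Pi^\circ$. Under $\Pi^\circ$, the coordinates $(y_n^\pm)_{n\ne0}$ have their marginal law under $P_N\otimes P_N$. The variables $v^+,v^-,\xi$ are independent of these coordinates and of each other, with densities $g(v^+)$, $g(v^-)$ and $g(|\xi|)/2$. Integrating out these three variables and applying Lemma 8 to $P_N\otimes P_N$ shows that $(U,V)$ satisfies (7) under $\Pi^\circ$.

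The change of variables $(y_0^+,y_0^-,\xi)\mapsto(v^+,v^-,\xi)$ has Jacobian one and range $(0,\infty)^2\times\mathbb R$. Also, $g(u+v)$ is proportional to $g(u)g(v)e^{-\kappa'uv}$. So $L=d\Pi_N/d\Pi^\circ$ is proportional to $e^{-\Lambda_0-\Lambda_1}$, where

$$\Lambda_0=\kappa'\sum_\pm u^\pm v^\pm\ge0,\qquad\Lambda_1=\sum_\pm\big[\zeta^\pm(u^\pm+v^\pm)+\log Z(\zeta^\pm)\big].$$

*Step 3: the correlation bound.* In this step, expectations and norms refer to $\Pi^\circ$. By (9),

$$|\Lambda_1|\le\sum_\pm\Big[|\zeta^\pm|+2\kappa^{-3/2}(\zeta^\pm)^2+\kappa^{3/2}\big((u^\pm)^2+(v^\pm)^2\big)\Big].$$

Together with (9) and the bound on $g$, this shows that $\mathbb Ee^{\lambda|\Lambda_1|}\to1$ as $\kappa\to0$, for each fixed $\lambda>0$. Since $\Lambda_0\ge0$ and $\mathbb E\Lambda_0\to0$, we obtain $\|L-1\|_s\to0$ for each finite $s$. The same holds for the marginal densities $L_U=\mathbb E[L\mid U]$ and $L_V=\mathbb E[L\mid V]$.

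We have $\mathbb E[\Lambda_0\mid U]\le3\kappa|\xi|$, so Jensen's inequality gives

$$L_U^{-1}\le Ce^{3\kappa|\xi|}\,\mathbb E\big[e^{|\Lambda_1|}\mid U\big].$$

The same bound holds for $L_V^{-1}$, conditioning on $V$ and replacing $|\xi|$ by $v^++v^-$. Each fixed moment of these reciprocals therefore stays bounded as $\kappa\to0$. By Hölder's inequality, $R:=L/\sqrt{L_UL_V}$ satisfies $\|R-1\|_s\to0$ for each finite $s$.

Let $F(U)$ and $G(V)$ have mean zero and variance one under $\Pi_N$. Then $\tilde F=F\sqrt{L_U}$ and $\tilde G=G\sqrt{L_V}$ have $\|\tilde F\|_2=\|\tilde G\|_2=1$. Since $\mathbb E[\tilde F\sqrt{L_U}]=0$, we have $|\mathbb E\tilde F|\le\|1-\sqrt{L_U}\|_2$, and likewise for $\tilde G$. Applying (7) to $|\tilde F|^{2/(1+r)}$ and $|\tilde G|^{2/(1+r)}$ gives $\|\tilde F\tilde G\|_{2/(1+r)}\le1$. Consequently

$$\mathbb E_{\Pi_N}[FG]=\mathbb E[\tilde F\tilde GR]\le r+\|1-\sqrt{L_U}\|_2\|1-\sqrt{L_V}\|_2+\|R-1\|_{2/(1-r)}.$$

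Fix $\kappa$ so small that the right side is at most $r'$ for all $N$. From now on, constants may depend on $\kappa$.

*Step 4: infinite sequences.* Extend $y$ periodically to $\mathbb Z$. By (8), a subsequence of $P_N$ converges weakly to a stationary law $P$, and the means converge to its mean, again denoted $\tau$. By the last estimate of Step 1, all coordinates are positive almost surely, so $\tau>0$. Lemma 9, (8) and Fatou's lemma give

$$\mathbb E_P\exp\Big(\lambda\sum_{i=0}^{n-1}(y_i-\tau)\Big)\le\exp(C\lambda^2n^{1-a}),\qquad\lambda\in\mathbb R.\tag{11}$$

Define $\Pi$ by (10) with $P$ in place of $P_N$. Integrating a bounded continuous function over $\xi$ in (10) gives a continuous function of at most linear growth in $y_0^\pm$. By uniform integrability, $\Pi_N\to\Pi$ weakly. The correlation bound passes to bounded continuous functions of finitely many coordinates. These are dense in $L^2$, so $\operatorname{maxcorr}(U,V)\le r'$ under $\Pi$.

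*Step 5: the signs.* Let clock $\pm$ ring at the times $t_n^\pm$, $n\in\mathbb Z$, defined by $t_0^\pm=-u^\pm$ and $t^\pm_{n+1}=t^\pm_n+y^\pm_n$. The relative shift $\xi$ has a conditional density, so almost surely no two rings coincide. Exactly one ring occurs at time zero. List all rings in order, giving that one index $0$, and let $\varepsilon_t$ be the sign of the clock that makes ring $t$. Then $(\varepsilon_t)_{t\le0}$ is a function of $U$, and $(\varepsilon_t)_{t\ge1}$ is a function of $V$. Exchanging the clocks negates the signs.

For stationarity we use three standard facts of Palm theory [Baccelli and Brémaud, 2003, Chapter 1]:

1. The stationary point process with spacing law $P$ has spacings and elapsed time distributed as $\tau^{-1}1\{0<u<y_0\}P(dy)\,du$.
2. The Palm law of a superposition of two independent copies puts a uniformly chosen copy in its Palm law and leaves the other stationary.
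3. A Palm law is invariant under moving the origin to the next point.

The first two identify $\Pi$ as the Palm law of the labelled superposition. The third shows that $(\varepsilon_t)$ is stationary.

Finally, let $n^\pm$ count the two signs among $\varepsilon_1,\dots,\varepsilon_T$. For $0\le n\le T+1$ we have $|t_n^\pm-n\tau|\le M$, where

$$M=y_0^++y_0^-+\max_{\pm,\ n\le T+1}\Big|\sum_{i=0}^{n-1}(y_i^\pm-\tau)\Big|.$$

The inequalities $t^+_{n^+}<t^-_{n^-+1}$ and $t^-_{n^-}<t^+_{n^++1}$ imply $|n^+-n^-|\le1+2M/\tau$. Each initial segment is a disjoint union of dyadic intervals, at most one of each length. By (11) and the bound for a maximum of sub-Gaussian variables,

$$\|M\|_{L^4(P\otimes P)}\le C\sum_{2^j\le T+1}2^{j(1-a)/2}\sqrt{\log\frac{2(T+1)}{2^j}}\le C'T^{(1-a)/2}.$$

Under $\Pi$, the pair $(y^+,y^-)$ has the square integrable density $(y_0^++y_0^-)/(2\tau)$ with respect to $P\otimes P$. Cauchy–Schwarz now gives $\mathbb E_\Pi(n^+-n^-)^2\le CT^{1-a}$. ■

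## 4 DISCUSSION

The infinite memory of kernel herding cannot be removed by a better algorithm. Any sampler with error $\mathcal O(1/T)$ has maximal correlation one between its past and its arbitrarily remote future, and (1) gives the price of every intermediate rate. Negative auto-correlations can improve the constant of an MCMC method. They cannot improve its exponent while the stationary chain, including its auxiliary variables, remains strongly mixing. Memory here means statistical dependence, and we make no claim about storage.

The lower bound holds in every dimension. For the Gaussian kernel with $d\ge3$, our construction matches it only when $\rho\le\sin(\pi/d)$, because the tree uses just one derivative of the feature map. We do not know whether the rest of the curve is reached there, or whether one can take $r'=r$ in Proposition 5. The sampler is also obtained by a limiting argument, and an efficient sequential version remains to be found.
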